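# How Many Generator Calls Does Conditional Mean Testing Need? Sharp Rates for One, Two and Three Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generator and a slowly converging regression estimate suffice to test conditional mean independence at the rate $n^{-1/2}$. We determine how far this extends to the hypothesis that the regression function is a sum of functions of $k$ masked views of the covariates, where $k=1$ is conditional mean independence. Given $N\ge n$ adaptive calls to perfect generators and component estimates with error $n^{-\alpha}$, $0\le\alpha<1/2$, the minimax separation in the kernel measure is of order $n^{-1/2}+n^{-2\alpha/3}N^{-1/6}$ for $k=2$ and $n^{-1/2}+n^{-\alpha}/\log N$ for $k\ge3$. The parametric rate therefore costs one call per observation for one view, order $n^{2-4\alpha}$ for two, and $\exp\{\Theta(n^{1/2-\alpha})\}$ for three. Two further examples show that the usual double robustness conditions fail for every test once $k\ge2$. In particular, no valid test of additivity that makes finitely many calls to perfect generators has power against noiseless XOR.

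## 1 Introduction

Generative models offer a direct way to assess variable importance: redraw some covariates given the others, and check whether the response is more strongly associated with the original than with the copy. Zhang, Huang, Yang and Shao (2025), henceforth ZHYS, use this idea to test conditional mean independence (CMI), that is, $\mathbb E[Y|X,Z]=\mathbb E[Y|Z]$. Their test detects $n^{-1/2}$ local alternatives provided that the product of two errors is $o(n^{-1/2})$. These are the prediction error of a regression estimate and the maximum mean discrepancy (MMD) error of the generator. The number $M$ of draws per observation may grow arbitrarily slowly. They suggest diagnostic checks for regression models as a next step.

This paper studies the limits of that program. Let $W=(W_1,\dots,W_p)$ be the covariates and $Y\in\mathbb R^{d_Y}$ the response. Fix nonempty proper subsets $A_1,\dots,A_k$ of $[p]$, none containing another, and call $Z_j=W_{A_j}$ the $j$th *view*. We test
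$$H_0:\quad \mathbb E[Y|W]=g_1(Z_1)+\dots+g_k(Z_k)\quad\text{for some square-integrable }g_1,\dots,g_k .$$
For example, let $Z_j$ be a facial image with its $j$th region covered, so that $A_j=[p]\setminus\{j\}$. With one mask, $H_0$ is CMI. With two masks it says that two regions, such as the eyes and the mouth, contribute additively given the rest of the face. With three it rules out a three-way interaction. The choice $A_j=\{j\}$ gives the classical additive model.

Each of these hypotheses is a linear restriction on the conditional mean. One might therefore expect a generator for each view to be all that is needed. We show that the cost changes sharply from one view to two, and again from two to three.

### 1.1 Related literature

**Tests based on generators.** Candès et al. (2018) test conditional independence with an exact sampler. Shi et al. (2021), Zhang et al. (2024) and ZHYS allow a learned one. In these problems each nuisance is a single conditional expectation, which one draw from an exact generator estimates without bias. Classical additivity tests, such as that of Fan and Jiang (2005), rely instead on smoothness and a regular covariate density.

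**Hardness of testing.** Shah and Peters (2020) prove that conditional independence is untestable by hiding a variable in the fine digits of a covariate. Balakrishnan, Kennedy and Wasserman (2023) develop minimax bounds given black-box nuisance estimates. We borrow the hiding device and this formulation. For CMI, a perfect generator removes these obstructions. Our constructions must survive adaptive use of perfect generators.

**Local computation by random walks.** The connection between Gibbs sampling and alternating projections is well known (Diaconis, Khare and Saloff-Coste, 2010). The closest lower bounds we know concern sublinear algorithms. Andoni, Krauthgamer and Pogrow (2019) show that approximating a coordinate of the solution of a Laplacian system takes a number of probes roughly quadratic in the condition number, and that general positive semidefinite systems are much harder. This parallels our distinction between two and three views, although their lower bounds hide the right-hand side of a known system. Montanaro and Shao (2024) give exponential classical query bounds for entries of matrix functions.

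For spectral density estimation, Jin et al. (2023) and Peng et al. (2026) prove exponential bounds against *nonadaptive* random walks. Both note that adaptive queries solve their instances at polynomial cost. We know of no earlier minimax rate in terms of generator calls for $H_0$ with $k\ge2$.

### 1.2 Our contributions

**Table 1.** Testing $H_0$ with $N\ge n$ calls and componentwise regression error $n^{-\alpha}$. The last column records whether prediction error and MMD error can replace componentwise error and exact generators. The first row is essentially the result of ZHYS.

| Views | Minimax separation | Calls per observation for rate $n^{-1/2}$ | Usual double robustness |
|---|---|---|---|
| $k=1$ | $n^{-1/2}$ | $1$ | Yes |
| $k=2$ | $n^{-1/2}+n^{-2\alpha/3}N^{-1/6}$ | $\Theta(n^{2-4\alpha})$ | No |
| $k\ge3$ | $n^{-1/2}+n^{-\alpha}/\log N$ | $\exp\{\Theta(n^{1/2-\alpha})\}$ | No |

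1. We prove the rates in Table 1 up to constant factors. The lower bounds cover all tests, including those that call the generators adaptively at arbitrary inputs. The matching tests have finite-sample level and allow multivariate responses.
2. For $k\ge2$, if only the prediction error of the regression estimate is controlled, then no finite number of calls improves the rate of a test that uses no generator. A few density evaluations per observation do overcome our example.
3. For $k\ge2$, generators known only to have small MMD error give no improvement in rate, however small that error is.

### 1.3 Organization and notations

Section 2 presents the population measure, the tests and the minimax theorem. Section 3 gives the two examples on double robustness, and Section 4 concludes. Proofs are in the Appendix.

We write $[p]=\{1,\dots,p\}$, and $w_S$ and $w_{-S}$ for the coordinates inside and outside $S$. Covariates take values in $[-1,1]^p$, although the upper bounds do not use this. Integrals $dw$ and $dw_{-S}$ are against uniform probability measures. Let $\mathcal K$ be a continuous characteristic kernel with $\mathcal K(w,w)\le1$, such as the Gaussian or Laplacian kernel, and put $\phi(w)=\mathcal K(w,\cdot)$. With $\operatorname{sign}(0)=1$, define
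$$h(w)=\prod_{\ell=1}^p\operatorname{sign}(w_\ell),\qquad \kappa=\Big\|\int h(w)\phi(w)\,dw\Big\|.$$
Since $\mathcal K$ is characteristic, $\kappa>0$. Tensor products carry the Hilbert–Schmidt norm, and TV denotes total variation distance.

## 2 Conditional Mean Testing with Several Views

### 2.1 Population measure

Let $\Pi_j=\mathbb E[\,\cdot\,|Z_j]$ and $\Pi=\Pi_1+\dots+\Pi_k$. The operator $\Pi$ is self-adjoint with spectrum in $[0,k]$. Write
$$\mathbb E[Y|W]=g(W)+\mathcal G(W),$$
where $g$ is the projection onto the closed span of the functions of single views. Thus $\Pi_j\mathcal G=0$ for all $j$. Define
$$\Sigma=\mathbb E[\phi(W)\otimes\mathcal G(W)],\qquad \Gamma=\|\Sigma\|^2 .$$
For $k=1$ and a product kernel, $\Gamma$ is the measure $\Gamma^*$ of ZHYS.

**Proposition 1.** *Suppose $\mathbb E\|Y\|^2<\infty$.*

*(a) $\Gamma=0$ if and only if $\mathcal G=0$ almost surely.*

*(b) Suppose $g-\hat g=\sum_j\delta_j(Z_j)$ with $\sum_j\mathbb E\|\delta_j\|^2\le\varepsilon^2$. Let $q$ be a polynomial with $q(0)=1$ and $\sqrt\lambda\,|q(\lambda)|\le\beta$ on the spectrum of $\Pi$. Then*
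$$\big\|\mathbb E\big[(q(\Pi)\phi)(W)\otimes\{Y-\hat g(W)\}\big]-\Sigma\big\|\le\varepsilon\beta .$$

For $k=1$, the choice $q(\lambda)=1-\lambda$ removes the bias entirely. For $k\ge2$, the spectrum can accumulate at zero, and polynomials of high degree are needed.

### 2.2 Testing procedure

A set $S\subsetneq[p]$ is *admissible* if it contains at most one of $A_1,\dots,A_k$. The empty set and each $A_j$ are admissible. In the masking example every proper subset is admissible.

A *call* specifies an admissible $S$ and any value $w_S$. It returns a fresh draw from a fixed version of the law of $W$ given $W_S=w_S$. A *test* receives $n$ i.i.d. observations $(W^i,Y^i)$ and an estimate $\hat g$, makes at most $N$ adaptive calls, and may randomize.

Our tests use Gibbs chains $W^{(0)}=W,W^{(1)},\dots,W^{(t)}$ started at an observation. Step $\ell$ keeps view $j_\ell$ and redraws the remaining coordinates. Each chain gives a vector $D$, and we average $R$ chains.

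- **One view.** Take $D=\phi(W^{(0)})-\phi(W^{(1)})$, with $t=R=1$ and $\beta=0$.
- **Two views.** Choose $j_1$ uniformly and then alternate. Take
$$D=\sum_{\ell=1}^t(-1)^\ell\{\phi(W^{(\ell)})-\phi(W^{(\ell-1)})\},\qquad R=t,\qquad \beta=(2t)^{-1/2}.$$
- **Three or more views.** Choose the $j_\ell$ independently and uniformly. Define $c_0,\dots,c_t$ by
$$\sum_{\ell=0}^t c_\ell\sin^{2\ell}\vartheta=\frac{\sin\{(2t+1)\vartheta\}}{(2t+1)\sin\vartheta},$$
the standard Chebyshev residual polynomial. Take $D=\sum_\ell c_\ell\phi(W^{(\ell)})$, $R=36^t$ and $\beta=\sqrt k/(2t+1)$.

For $i\le n'\le n$, let $H_i$ be the average of $D$ over $R$ conditionally independent chains started at $W^i$. This uses $n'tR$ calls. We reject at level $\gamma$ when
$$\widehat T=\Big\|\frac1{n'}\sum_{i=1}^{n'}H_i\otimes\{Y^i-\hat g(W^i)\}\Big\|>c^*:=\varepsilon\beta+\sqrt{\frac5{\gamma n'}},$$
where $\varepsilon$ is the error bound in Assumption 2.

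### 2.3 Theoretical properties

Fix $\gamma\in(0,1/2)$ and $\alpha\in[0,1/2)$, and put $\varepsilon=n^{-\alpha}$. We treat $\hat g$ as fixed, as it is after conditioning on a separate training sample.

**Assumption 2.**

(a) The estimate $\hat g$ is a sum of square-integrable functions of the views, $\mathbb E[\|Y-\hat g(W)\|^2|W]\le1$, and $g-\hat g=\sum_j\delta_j(Z_j)$ with $\sum_j\mathbb E\|\delta_j\|^2\le\varepsilon^2$.

(b) All generators are exact.

Under (a), $H_0$ is equivalent to $\Gamma=0$. The law of $W$ is unrestricted.

**Theorem 3.** *Under Assumption 2, the tests of Section 2.2 have level at most $\gamma$, and power at least $1-\gamma$ whenever $\Gamma^{1/2}\ge2c^*$.*

Let $\rho_k(n,N)$ be the infimum of those $\rho$ for which some test with at most $N$ calls distinguishes $H_0$ from $\Gamma^{1/2}\ge\rho$ with both error probabilities at most $\gamma$, uniformly under Assumption 2. The following is our main result.

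**Theorem 4.** *For all $N\ge n\ge n_0$,*
$$\rho_k(n,N)\asymp\begin{cases}n^{-1/2},&k=1,\\ n^{-1/2}+n^{-2\alpha/3}N^{-1/6},&k=2,\\ n^{-1/2}+n^{-\alpha}/\log N,&k\ge3.\end{cases}$$
*The constants and $n_0$ depend only on $k,\alpha,\gamma$ and $\kappa$. The lower bounds hold already for $Y\in\{-1,1\}$, $\hat g=0$ and covariates with a density.*

Writing $N=Mn$, the parametric rate is attainable with two views if and only if $M\gtrsim n^{2-4\alpha}$. With three or more it is attainable if and only if $\log M\gtrsim n^{1/2-\alpha}$. At the customary value $\alpha=1/4$, the three budgets are $M=1$, $M\asymp n$ and $\log M\asymp n^{1/4}$. Since $\Gamma\le\mathbb E\|\mathcal G\|^2$, the lower bounds also apply to the $L_2$ signal strength.

**Remark 5.** In the hard cases, large components nearly cancel. Two standardized components can nearly cancel only if their correlation is close to $-1$, so information persists along a long Gibbs chain. Three can nearly cancel with pairwise correlations close to $-1/2$. Correlations then halve at each step, and a chain of length $t$ must be repeated exponentially often.

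**Remark 6.** Theorem 4 also applies to CMI itself. Suppose that $X=W_p$ lies in no view and that $\mathbb E[Y|Z]$, with $Z=W_{-p}$, is additive in the views. Then $H_0$ is CMI and $\Gamma$ is the measure of ZHYS. All our hard instances lie in this submodel (Lemma B.2). Hence the same rates govern any attempt to exploit additivity by training generators that condition on one view at a time instead of on all of $Z$.

## 3 Two Examples on Double Robustness

Assumption 2 is stronger than the corresponding rate conditions of ZHYS in two ways. It bounds the error of each component, and it asks for exact generators. For $k\ge2$, neither condition can be replaced by its usual counterpart.

The benchmark is the statistic with $H_i=\phi(W^i)$, which makes no calls. Its bias is at most $\|g-\hat g\|_{L_2}$. It therefore attains separation of order $n^{-1/2}$ plus the prediction error.

### 3.1 Prediction error in place of componentwise error

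For $\theta\in(0,1]$, let $P_\theta$ be the law under which $W$ is uniform, $Y\in\{-1,1\}$ and $\mathbb E[Y|W]=\theta h(W)$. Its generators return uniform coordinates, and it has $\Gamma^{1/2}=\kappa\theta$.

**Theorem 7.** *Let $k\ge2$ and let $n,N$ be any positive integers. Suppose that a test with exact generators has level $\gamma$ at every null law for which $W$ has a density, $Y\in\{-1,1\}$ and $|\mathbb E[Y|W]|\le\theta$ almost surely. Then its power at $P_\theta$ is at most $\gamma$.*

On these nulls $\hat g=0$ has prediction error at most $\theta$, so the benchmark rate cannot be improved. For $p=k=2$ and $\theta=1$, the undetectable alternative is $Y=\operatorname{sign}(W_1)\operatorname{sign}(W_2)$ with independent uniform inputs.

**Remark 8.** This obstruction is specific to sampling access. Let $A_j=[p]\setminus\{j\}$ and suppose that the density $\pi$ of $W$ can be evaluated. Draw an independent uniform $W'$. For $I\subseteq[k]$, let $W^{[I]}$ be $W$ with its coordinates in $I$ replaced by those of $W'$. In analogy with the basic moves for contingency tables (Diaconis and Sturmfels, 1998), set
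$$H=\frac{\min_I\pi(W^{[I]})}{\pi(W)}\sum_{I\subseteq[k]}(-1)^{|I|}\phi(W^{[I]}).$$
Then $\|H\|\le2^k$. For $j\le k$, exchanging $W_j$ and $W_j'$ changes the sign of $\pi(W)H$, so $\mathbb E[HY]=0$ under $H_0$. Under $P_\theta$ only $I=\emptyset$ contributes, and $\|\mathbb E[HY]\|=\kappa\theta$. By Chebyshev's inequality, $2^k$ density evaluations per observation give a test that is valid on the nulls of Theorem 7 and detects $P_\theta$ once $\theta\ge Cn^{-1/2}$.

### 3.2 MMD accuracy in place of exact generators

Say that generators $\widehat Q_S$ have *MMD error at most $\varepsilon'$* if, for every admissible $S$,
$$\mathbb E\Big\|\int\phi\,d\widehat Q_S(\cdot|W_S)-\mathbb E[\phi(W)|W_S]\Big\|^2\le\varepsilon'^2 .$$
For $k=1$ the resulting bias is at most $\varepsilon\varepsilon'$, which is the product rule of ZHYS.

**Theorem 9.** *Let $k\ge2$, $n\ge1$ and $\varepsilon'>0$. Consider a test that is given a complete description of the generators. Suppose that it has level $\gamma$ whenever $H_0$ and Assumption 2(a) hold and the MMD error is at most $\varepsilon'$. Then the infimum of its power over instances satisfying Assumption 2 with $\Gamma^{1/2}\ge\kappa\varepsilon/5$ is at most $\gamma$.*

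Thus the separation remains of order $n^{-\alpha}$ for every rate of MMD convergence, even with unlimited calls.

## 4 Conclusion

Among the hypotheses considered here, CMI is the only one that a sampler can test at the parametric rate with a bounded number of draws per observation. Two views require polynomially many draws, and three require exponentially many.

These are minimax statements over all covariate laws. The hard laws are rough and depend on the budget, so the bounds do not exclude cheaper tests for a fixed regular design. Theorems 4 and 7 treat generators as black boxes, and our upper bounds use exact generators. Sharp rates for generators that are accurate in total variation remain open.

## Appendix A. Upper Bounds

**Proof of Proposition 1.** (a) Each coordinate of $\mathcal G\,dP_W$ is a signed measure of total mass zero. For a characteristic kernel, its embedding vanishes only if the measure does.

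(b) Put $\psi=q(\Pi)\phi$. Self-adjointness and $\Pi\mathcal G=0$ give $\mathbb E[\psi\otimes\mathcal G]=\Sigma$. The remainder is $\sum_j\mathbb E[\Pi_j\psi\otimes\delta_j]$. By Cauchy–Schwarz, its norm is at most
$$\varepsilon\Big(\sum_j\|\Pi_j\psi\|_{L_2}^2\Big)^{1/2}=\varepsilon\langle\psi,\Pi\psi\rangle_{L_2}^{1/2}\le\varepsilon\beta.\qquad\square$$

**Proof of Theorem 3.** We first show that
$$\mathbb E[D|W]=q(\Pi)\phi,\qquad \mathbb E\|D\|^2\le4R,\tag{1}$$
for a polynomial with $q(0)=1$ that satisfies $|q|\le1$ and $\sqrt\lambda|q(\lambda)|\le\beta$ on the spectrum. For $k=1$, take $q(\lambda)=1-\lambda$ and note that the spectrum lies in $\{0,1\}$.

For $k=2$, let $\Theta_\ell$ be the sum of the two alternating products of $\Pi_1,\Pi_2$ of length $\ell$. Since $(I-\Pi)\Theta_\ell=-\Theta_{\ell+1}$, induction gives $(I-\Pi)^t=I+\sum_{\ell=1}^t(-1)^\ell\Theta_\ell$. Hence
$$\mathbb E[D|W]=\Big\{I+\sum_{\ell=1}^{t-1}(-1)^\ell\Theta_\ell+\tfrac12(-1)^t\Theta_t\Big\}\phi=q(\Pi)\phi,\qquad q(\lambda)=(1-\lambda)^{t-1}(1-\lambda/2).$$
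On $[0,2]$ we have $|q|\le1$. With $y=(1-\lambda)^2$, we also have $\lambda q(\lambda)^2\le\frac12(1-y)y^{t-1}\le1/(2t)$.

For the second moment we use a forward–backward martingale decomposition, as in Lyons and Zheng (1988). Condition on $j_1$ and put $a_\ell=(\Pi_{j_\ell}\phi)(W^{(\ell)})=(\Pi_{j_\ell}\phi)(W^{(\ell-1)})$. Then
$$D=\sum_\ell(-1)^\ell\{\phi(W^{(\ell)})-a_\ell\}-\sum_\ell(-1)^\ell\{\phi(W^{(\ell-1)})-a_\ell\}.$$
Consecutive states are conditionally i.i.d. given their shared view. The first sum therefore consists of martingale differences, and the second of reverse martingale differences. Each term has second moment at most one, so $\mathbb E\|D\|^2\le4t$.

For $k\ge3$, we have $\mathbb E[\phi(W^{(\ell)})|W]=(\Pi/k)^\ell\phi$, so $q(\lambda)=\sum_\ell c_\ell(\lambda/k)^\ell$. Substituting $\lambda=k\sin^2\vartheta$ gives the required bounds on $q$. All $t$ roots of $q$ are positive, so the $c_\ell$ alternate in sign. Thus
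$$\|D\|\le\sum_\ell|c_\ell|=q(-k)=\frac{\sinh\{(2t+1)\operatorname{arsinh}1\}}{2t+1}\le6^t .$$
This proves (1).

It follows that $\mathbb E\|H_i\|^2\le1+\mathbb E\|D\|^2/R\le5$. Given $W^i$, the weight $H_i$ is independent of $Y^i$. The average defining $\widehat T$ therefore has variance at most $5/n'$. By Proposition 1, its mean is within $\varepsilon\beta$ of $\Sigma$. Chebyshev's inequality gives both claims. $\square$

**Upper bounds in Theorem 4.** For $k=1$, take $n'=n$.

For $k=2$, take $n'=\min\{n,\lfloor N^{1/3}\varepsilon^{-4/3}\rfloor\}$ and $t=\lfloor\sqrt{N/n'}\rfloor\ge1$. Then $n't^2\le N$ and $t\ge\frac12N^{1/3}\varepsilon^{2/3}$. Hence $c^*\lesssim n^{-1/2}+\varepsilon^{2/3}N^{-1/6}$.

For $k\ge3$, take $n'=\min\{n,\lfloor N^{1/2+\alpha}\rfloor\}$ and $t=\lfloor\log_{72}(N/n')\rfloor$. Then $n't\,36^t\le N$, and $t\gtrsim\log N$ for $n\ge n_0$. Moreover $N^{-1/4-\alpha/2}\le n^{-\alpha}N^{-(1-2\alpha)/4}\lesssim\varepsilon/\log N$. Hence $c^*\lesssim n^{-1/2}+\varepsilon/\log N$. $\square$

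## Appendix B. Hiding a Latent Model from the Generators

A *latent model* $\mathsf M$ is a law for Euclidean *labels* $U=(U_1,\dots,U_k)$ and two signs $X,Y$, with the following properties.

- It has a density $\omega(u,x,y)$ with respect to $\mu=\mu_1\otimes\dots\otimes\mu_k$ and counting measure, where $\mu_j$ is the law of $U_j$. We write $\omega(u,x)$ and $\omega(u)$ for the marginal densities.
- $\mathbb E[Y|U]=\sum_jf_j(U_j)$ for specified functions with $\tau^2:=\sum_j\mathbb Ef_j(U_j)^2<\infty$.

Put $\mathcal G_{\mathsf M}(U,X)=\mathbb E[Y|U,X]-\mathbb E[Y|U]$ and $s=\mathbb E[X\mathcal G_{\mathsf M}]$. The model is *null* if $\mathcal G_{\mathsf M}=0$.

**The latent game.** A player sees $(X,Y)$ for $n$ independent draws from $\mathsf M$, called *nodes*. The player then makes $N$ adaptive moves, each creating a node whose sign $X$ is revealed. A *fresh* move creates an independent node. A move $(e,j)$ creates a node from $\mathsf M$ conditionally on having the same $j$th label as an earlier node $e$.

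**The embedding.** Divide the range of each $|w_\ell|$ into $J$ equal cells. Give each cell of view $j$, that is, each element of $[J]^{A_j}$, an independent label from $\mu_j$. Call the table of all labels $\Lambda$. Let $U_j(w)$ be the label of the cell containing $w_{A_j}$, and define
$$\zeta_S(w_S)=\int\omega(U(w))\,dw_{-S}.$$
Let $P_\Lambda$ be the law of $(W,Y)$ with density $2\omega(U(w),h(w),y)/\zeta_\emptyset$.

If $S$ is proper and $w_{-S}$ is uniform, then $h(w)$ is a fair sign independent of the cells. The exact generators of $P_\Lambda$ therefore have densities $2\omega(U(w),h(w))/\zeta_S(w_S)$. Where a denominator vanishes we use the uniform law.

All limits in this appendix are taken as $J\to\infty$ with $\mathsf M,n,N$ fixed.

**Lemma B.1.** *Let $S$ be admissible, let $b\in L_1(\mu)$, and let $\psi$ be Hilbert-valued with $\|\psi\|\le1$. Let $\bar b$ be the integral of $b$ over the labels with $A_j\not\subseteq S$, with the remaining label, if any, set to $U_j(w)$. Then*
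$$\sup_{w_S}\mathbb E_\Lambda\Big\|\int\{b(U(w))-\bar b\}\psi(w)\,dw_{-S}\Big\|\to0 .$$
*In particular, $\sup_{w_S}\mathbb E_\Lambda|\zeta_S(w_S)-1|\to0$.*

*Proof.* The integral is an average over the cells of $w_{-S}$. Condition on the remaining label, if there is one. The terms are then centered, and two terms are independent if their cells differ in every coordinate outside $S$. The fraction of other pairs is at most $p/J$. If $|b|\le c$, the second moment is therefore at most $c^2p/J$.

For general $b$, truncation gives the bound $c\sqrt{p/J}+2\int(|b|-c)_+d\mu$. Let $J\to\infty$ and then $c\to\infty$. For the last claim take $b=\omega$. Then $\bar b=1$, because at most one label is held fixed. $\square$

**Lemma B.2.** *Under $P_\Lambda$ with $\zeta_\emptyset>0$, we have $g=\sum_jf_j(U_j(W))$ and $\mathcal G=\mathcal G_{\mathsf M}(U(W),h(W))$, and $\mathbb E[\mathcal G|W_S]=0$ for every proper $S$. In probability over $\Lambda$,*
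$$\sum_j\mathbb E_{P_\Lambda}f_j(U_j(W))^2\to\tau^2,\qquad \Gamma^{1/2}\to\kappa|s|.$$

*Proof.* The regression function is the sum of the two stated terms. Given all the $|W_\ell|$ and all but one of the signs, $h(W)$ has the law of $X$ given $U=U(W)$. This proves the conditional mean claim and identifies $g$ and $\mathcal G$.

Since $\sum_x\omega(u,x)\mathcal G_{\mathsf M}(u,x)=0$, we can write $2\omega(u,x)\mathcal G_{\mathsf M}(u,x)=x\,b(u)$, where $\int b\,d\mu=s$. Thus $\Sigma=\zeta_\emptyset^{-1}\int b(U(w))h(w)\phi(w)\,dw$. Apply Lemma B.1 with $S=\emptyset$ to this integral and to the function $\omega\sum_jf_j^2$. $\square$

**Simulating a test.** Any test yields the following strategy in the latent game. For each initial node, give the test the response $Y$ and a point $w$ that is uniform on $\{h(w)=X\}$. Answer a call $(S,w_S)$ in two steps.

1. If $S\supseteq A_j$ and an earlier point $e$ lies in the same cell of view $j$ as $w_S$, make the move $(e,j)$ with the first such $e$. Otherwise make a fresh move.
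2. Return $w_{-S}$ uniformly subject to $h(w)$ being the new node's sign.

Here a *point* is an observation or a completed answer $(w_S,w_{-S})$. The strategy does not depend on $\mathsf M$.

Let $E$ be the event that no newly drawn coordinate falls in the same cell as the corresponding coordinate of an earlier point. Its complement has probability at most $p(n+N)^2/J$. On $E$, the only view cell that a new point can share with earlier points is the one identified in step 1. We can therefore build a table $\Lambda$ by writing each node's labels in the cells of its point and filling the other cells independently. Off $E$, fill all cells independently.

**Lemma B.3.** *The real and simulated joint laws of $\Lambda$ and the test's transcript have TV distance tending to zero.*

*Proof.* We may assume that exactly $N$ calls are made, and we include the test's random seed in the transcript. Let $\mathbb Q$ be the law under which observations and answers are uniform, responses are independent fair signs, and $\Lambda$ is drawn independently of the transcript. Put
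$$\Phi=\prod_{\text{observations}}4\omega(U(w),h(w),y)\prod_{\text{answers}}2\omega(U(w),h(w)),\qquad \Psi=\zeta_\emptyset^n\prod_{\text{calls}}\zeta_S(w_S).$$
Where $\Phi>0$, we have $\Psi>0$ and the real law has $\mathbb Q$-density $\Phi/\Psi$.

On $E$, the simulated law has density $\Phi$. Indeed, $\omega$ is both the density of a fresh node and the conditional density of a node given one label. Therefore
$$\mathrm{TV}\le p(n+N)^2/J+\mathbb E_{\mathbb Q}\big[1_E\,\Phi\,(1-1/\Psi)_+\big].$$
Under $\mathbb Q$ the calls are independent of $\Lambda$, so $\Psi\to1$ in probability by Lemma B.1.

Given a transcript in $E$, the law of $\Phi$ depends only on the signs and on which points share labels. There are finitely many such laws, and they do not depend on $J$. Each has mean at most $4^n2^N$, as is seen by integrating out labels in reverse order of appearance. Hence $1_E\Phi$ is uniformly integrable, and the expectation tends to zero. $\square$

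**Corollary B.4.** *Let $\mathsf M_0$ be null, and suppose that $\mathsf M_0$ and $\mathsf M_1$ both have $\tau<\varepsilon$. Suppose that, for every strategy, the player's observations in the two games have TV distance at most $d<1-2\gamma$. Then $\rho_k(n,N)\ge\kappa|s(\mathsf M_1)|$.*

*Proof.* Take $\hat g=0$, padding $Y$ with zeros if $d_Y>1$. Suppose that a test succeeds at some $\rho<\kappa|s(\mathsf M_1)|$. By Lemma B.2, with probability tending to one both embedded instances satisfy Assumption 2, the first is null, and the second has $\Gamma^{1/2}\ge\rho$. The rejection probabilities, averaged over $\Lambda$, then differ by at least $1-2\gamma-o(1)$. By Lemma B.3 they differ by at most $d+o(1)$, a contradiction. $\square$

## Appendix C. Lower Bounds in Theorem 4

### C.1 The parametric term

Take constant labels and a fair sign $X$. Let $\mathbb E[Y|X]$ be $0$ in $\mathsf M_0$ and $\theta X$ in $\mathsf M_1$. Then $\tau=0$ in both models and $s(\mathsf M_1)=\theta$. The moves carry no information, so the Kullback–Leibler divergence of the second game from the first is at most $n\theta^2$. Corollary B.4 with $\theta=cn^{-1/2}$ and small $c$ gives $\rho_k\gtrsim n^{-1/2}$.

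### C.2 Two views

Let $0<\eta\le1/2$ and $0<\theta\le1/4$. Let $V$ be a fair sign, and let $B$ be an independent integer with $\mathbb P(B=b)\propto e^{-\eta^2b^2/2}$. Set
$$U_1=V+B,\qquad U_2=V-B.\tag{2}$$
Comparison with Gaussian integrals gives $\mathbb E(U_1^2+U_2^2)\le C_0^2/\eta^2$ for an absolute constant $C_0$. For $j=1,2$,
$$R_u(v):=\mathbb P(V=v|U_j=u)=\frac1{1+e^{-2\eta^2uv}}.\tag{3}$$

Let $(V,X,Y)$ be independent of $B$, with probability mass function
$$\tfrac18(1+vx/2)(1+2\theta vy)\ \text{ in }\mathsf M_0,\qquad \tfrac18(1+vx/2)(1+\theta xy)\ \text{ in }\mathsf M_1 .$$
The model $\mathsf M_0$ is null, with $f_j=\theta U_j$. The model $\mathsf M_1$ has $f_j=\theta U_j/4$ and $s=3\theta/4$. Both have $\tau\le C_0\theta/\eta$. They give the same law to $(U,X)$, and the same law to $(B,X,Y)$.

Strengthen the player by revealing $B$ at initial nodes, $(B,V)$ at fresh nodes, and $V$ at all other nodes. Only the signs $V_1,\dots,V_n$ of the initial nodes remain hidden. A move at a label $u$ produces a sign $V'$ and a second label $2V'-u$. By induction, every label is either known or of the form $c\pm V_i$, where $c$, $i$ and the choice of sign are known.

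The likelihood of the answers is thus a product of factors, each depending on at most one $V_i$. These factors are the same in both models. After any history, the posterior log-odds of $V_i$ in the two models therefore differ in absolute value by exactly
$$\log\frac{1+2\theta}{1-2\theta}\le8\theta .$$
The posterior probabilities differ by at most $2\theta$.

Consider a move at a label that depends on $V_i$. The predictive laws $p_0,p_1$ of $V'$ are mixtures of $R_{c+1}$ and $R_{c-1}$ with these posterior weights. By (3), $|\log(R_{c+1}/R_{c-1})|\le4\eta^2$. Hence
$$|p_0/p_1-1|\le2\theta(e^{4\eta^2}-1)\le16\theta\eta^2 .$$
The law of $X'$ given $V'$ is the same in both models, and all other moves have identical laws. Each move therefore adds at most $256\theta^2\eta^4$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, $\mathrm{TV}\le12\sqrt N\,\theta\eta^2$.

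Take $\theta=c_1\varepsilon^{2/3}N^{-1/6}$ and $\eta=2C_0\theta/\varepsilon=2C_0c_1(N\varepsilon^2)^{-1/6}$. Since $N\varepsilon^2\ge1$, these values are permitted for small $c_1$. Then $\tau\le\varepsilon/2$ and $\mathrm{TV}\le48C_0^2c_1^3$, which is below $1-2\gamma$ for small $c_1$. Corollary B.4 gives $\rho_2\gtrsim\varepsilon^{2/3}N^{-1/6}$. $\square$

### C.3 Three or more views

Let $\bar n=n+N$ and $L=\lceil4\log\bar n\rceil$. Labels with $j>3$ are constant, so moves at those labels are equivalent to fresh moves.

**Step 1: matching moments.** We use a Chebyshev construction of the kind employed by Wu and Yang (2019). Put $b=2/3$ and $a=b\tanh^2\{1/(2L)\}\ge1/(8L^2)$. Let
$$\lambda_i=\frac{a+b}2+\frac{b-a}2\cos\frac{i\pi}L,\qquad i=0,\dots,L,$$
and let $l_i$ be the value at zero of the $i$th Lagrange basis polynomial for these nodes. Then $f(0)=\sum_il_if(\lambda_i)$ for every polynomial $f$ of degree at most $L$.

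The $l_i$ sum to one and alternate in sign. Apply the identity to the degree-$L$ Chebyshev polynomial of $[a,b]$. Since $(b+a)/(b-a)=\cosh(1/L)$, it gives $\sum_i|l_i|=\cosh1$. With $z=(1+\cosh1)/2<4/3$, define the probability measures
$$\nu_0=\frac1z\sum_il_i^+\delta_{\lambda_i},\qquad \nu_1=\frac1z\Big(\delta_0+\sum_il_i^-\delta_{\lambda_i}\Big).$$
Their moments agree up to order $L$, while $\nu_0(0)=0$ and $\nu_1(0)>3/4$.

**Step 2: Gaussian nodes.** Fix $\nu\in\{\nu_0,\nu_1\}$. For each positive atom $\lambda$, let $(U_{1\lambda},U_{2\lambda},U_{3\lambda})$ be an independent centered Gaussian triple with unit variances and common correlation
$$r(\lambda)=(3\lambda-1)/2\in(-1/2,1/2].$$
The $j$th label is $U_j=(U_{j\lambda})_\lambda$. The variable $V_\lambda=(U_{1\lambda}+U_{2\lambda}+U_{3\lambda})/(3\sqrt\lambda)$ has variance one and covariance $\sqrt\lambda$ with each $U_{j\lambda}$. With further independent standard normals $V_0,\xi,\xi'$, set
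$$F_+=\sum_{\lambda>0}\sqrt{\nu(\lambda)}\,V_\lambda,\qquad F=F_++\sqrt{\nu(0)}\,V_0,\qquad O=F+\xi,\qquad O'=F+\xi'.$$
Then $F$ is standard normal, and $F_+$ is additive in the labels. In the *Gaussian game*, the moves are as before and the player sees $(O,O')$ at every node.

**Step 3: all variables stay bounded.** At each new node, consider the label coordinates and $F_+,V_0,\xi,\xi'$, each centered at its conditional mean given the entire past. These are at most $3L+7$ conditionally Gaussian variables of variance at most one. Under any strategy, all of them are bounded in absolute value by $\sqrt L$, at all nodes, except with probability
$$d_1=2(3L+7)\,\bar n\,e^{-L/2}.$$
On this event, $|r|\le1/2$ and induction show that every label coordinate is bounded by $2\sqrt L$. Moreover,
$$\mathbb E[F_+|U_j]=\sum_\lambda\sqrt{\nu(\lambda)\lambda}\,U_{j\lambda},\qquad \sum_\lambda\sqrt{\nu(\lambda)\lambda}\le\sqrt{2(L+1)/3}\le\sqrt L .$$
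Consequently every node satisfies $|O|,|O'|\le5L$ and lies in the event
$$\mathcal E=\{|F_+|\le3L,\ |V_0|\le L,\ |\xi'|\le L\}.$$

**Step 4: the Gaussian games are close.** First fix a nonadaptive sequence of moves. Joining each node to its three labels gives a forest. With respect to the product of their marginals, the labels have a density that is a product over nodes. This does not depend on the order of creation, so each tree can be generated outward from any of its nodes.

Suppose that the path between distinct nodes $e,e'$ passes through $\ell$ labels. Successive conditional expectations along it give
$$\operatorname{Cov}(F_e,F_{e'})=\int\lambda\,r(\lambda)^{\ell-1}\,d\nu(\lambda).$$
Nodes in different trees are independent. For $\ell\le L$ this covariance is the same under $\nu_0$ and $\nu_1$. For $\ell>L$ its absolute value is at most $2^{-L}$.

The covariance matrices $\Omega_0,\Omega_1$ of the $2\bar n$ observations therefore satisfy
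$$\Omega_0,\Omega_1\succeq I,\qquad \|\Omega_0-\Omega_1\|_{\rm op}\le\Delta:=4\bar n2^{-L}.$$
It follows that $|\log\det\Omega_0-\log\det\Omega_1|\le2\bar n\Delta$ and $\|\Omega_0^{-1}-\Omega_1^{-1}\|_{\rm op}\le\Delta$. At any observation vector $o$ with $\|o\|_\infty\le5L$, the two log-densities thus differ by at most
$$\bar n\Delta+25\bar nL^2\Delta\le d_2:=104\,\bar n^2L^22^{-L}.$$

Now consider an adaptive strategy and condition on its random seed. Each move is a function of earlier observations. Integrating out the hidden variables shows that the density at $o$ is the Gaussian density of the forest that the strategy builds on seeing $o$. This forest is the same in both models, so the pointwise bound still holds. Together with Step 3, this gives $\mathrm{TV}\le d_1+d_2$.

**Step 5: binary models.** Condition the node law on $\mathcal E$. Put $\theta=\varepsilon/(5L)$ and $X=\operatorname{sign}(O)$. Given all the other variables, let $Y$ be a sign with mean $\theta O'\in[-1,1]$. Call the resulting models $\mathsf M_0$ and $\mathsf M_1$. The three nonconstant labels have a joint Lebesgue density, and hence a density with respect to the product of their marginals.

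Conditioning leaves $U,V_0,\xi,\xi'$ independent and symmetric. Thus $\mathbb E[Y|U]=\theta F_+$, and $\mathsf M_0$ is null. The components are $f_j=\frac\theta3\sum_{\lambda>0}\sqrt{\nu(\lambda)/\lambda}\,U_{j\lambda}$. Since $\mathbb P(\mathcal E)\ge1/2$,
$$\tau^2\le\frac{2\theta^2}3\sum_{\lambda>0}\frac{\nu(\lambda)}\lambda\le6\theta^2L^2<\varepsilon^2 .$$
In $\mathsf M_1$ we have $s=\theta\sqrt{\nu_1(0)}\,\mathbb E[XV_0]$. Before conditioning, $\mathbb E[XV_0]=\sqrt{\nu_1(0)/\pi}$. Conditioning changes this by $o(1)$ as $L\to\infty$. Hence $s\ge\theta/3$ for $n\ge n_0$.

A conditioned node can be generated by repeating the corresponding Gaussian draw until $\mathcal E$ occurs. By Step 3, each conditioned game can therefore be coupled with its Gaussian game so that they agree except with probability $d_1$. The signs $(X,Y)$ are obtained from $(O,O')$ by the same randomized rule in both models.

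The two latent games thus have TV distance at most $3d_1+d_2$, which tends to zero as $\bar n\to\infty$. Corollary B.4 gives $\rho_k\ge\kappa\varepsilon/(15L)\gtrsim\varepsilon/\log N$. $\square$

## Appendix D. Proofs for Section 3

**Proof of Theorem 7.** Let $\mathsf M_0$ have the labels (2), with any other labels constant. Set $X=V$ and $\mathbb E[Y|U,X]=\theta V=\theta(U_1+U_2)/2$. Every resulting $P_\Lambda$ belongs to the null class of the theorem. Let $\mathsf M_1$ have constant labels and the same law of $(X,Y)$. Its embedding is $P_\theta$ for every $J$.

Initial and fresh nodes look the same in both games, and their values of $B$ are independent of their signs. By (3), a move at a label $u$ in $\mathsf M_0$ returns a sign within TV distance $\eta^2|u|$ of a fair one. Every label is bounded by $\max|B|+2N+1$, where the maximum is over at most $n+N$ independent copies of $B$. A stepwise coupling gives, for every strategy,
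$$\mathrm{TV}\le N\eta^2\{(n+N)C_0/\eta+2N+1\}.$$
By Lemma B.3, the power at $P_\theta$ exceeds $\gamma$ by at most this amount. Let $\eta\to0$. $\square$

**Proof of Theorem 9.** In $\mathsf M_0$, let $X$ and $U_2$ be independent fair signs, let $U_1=X-U_2$, and let any other labels be constant. Set $\mathbb E[Y|U,X]=\theta X$ with $\theta=\varepsilon/2$. This model is null, with $f_1=\theta U_1$, $f_2=\theta U_2$ and $\tau^2=3\theta^2<\varepsilon^2$.

Obtain $\mathsf M_1$ by keeping the law of $(U_1,X,Y)$ and replacing $U_2$ by a constant. Since $\mathbb E[X|U_1]=U_1/2$, this model has $\tau^2=\theta^2/2$ and $s=\varepsilon/4$.

Let $P^0_\Lambda$ and $P^1_\Lambda$ be the embeddings, built with a common table $\Lambda_1$ for the first view. In both cases give the test $\hat g=0$ and the exact generators of $P^1_\Lambda$. These depend only on $\Lambda_1$.

We check their accuracy under $P_\Lambda^0$. In either model, $2\omega(u,x)=\omega(u)\{1+x\,\mathbb E[X|U=u]\}$. Lemma B.1 therefore gives
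$$\mathbb E_{P_\Lambda}[\phi(W)|W_S=w_S]-\int\{1+\bar c\,h(w)\}\phi(w)\,dw_{-S}\to0$$
in probability, uniformly in $w_S$. Here $\bar c=\mathbb E[X|U_j=U_j(w)]$ if $S\supseteq A_j$, and $\bar c=0$ if $S$ contains no view. In both models, $\bar c$ equals $U_1(w)/2$ when $S\supseteq A_1$ and zero otherwise.

The two conditional embeddings thus differ by a quantity that is bounded by $2$ and tends to zero in probability. The density of $P^0_\Lambda$ is at most a constant divided by $\zeta_\emptyset$. Hence the MMD error tends to zero in probability. By Lemma B.2, with probability tending to one the first instance is in the stated null class and the second is in the stated alternative class.

Finally, apply Lemma B.3 with $N=0$. The simulated joint law of the observations and $\Lambda_1$ depends only on the law of $(U_1,X,Y)$, so it is the same in both models. The test sees only a function of these objects. Its rejection probabilities, averaged over $\Lambda$, therefore differ by $o(1)$. Its average power is at most $\gamma+o(1)$, and letting $J\to\infty$ completes the proof. $\square$
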